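\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}
\newcommand\R{\mathbb{R}}
\newcommand\gf{\varphi}
\newcommand\prox[2]{\mathbf{prox}_{#1\gf}^{#2}}
\newcommand\Mk{\mathcal{M}}

\title{Order versus step length in the high-order proximal-point algorithm:
sharp complexity on the piecewise linear Nesterov--Chebyshev--Rosenbrock function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-order proximal-point algorithm (HiPPA) uses the regularizer $\frac1{p\gamma}\|x-y\|^p$. For convex costs, changing the order $p$ amounts to retuning $\gamma$. We show that for a nonconvex cost the order can change the number of iterations exponentially, even when $\gamma$ is tuned optimally under a common bound on the step length. We study exact HiPPA on the piecewise linear Nesterov--Chebyshev--Rosenbrock function on $\R^n$, started at $(-1,1,\dots,1)$. The parameter $\gamma$ may vary freely from step to step, provided that all steps have length at most a fixed $R\le 3/2$. For each fixed $p>1$, the least number of iterations needed to reach the minimizer is $\Theta(2^{np/(p-1)})$. A polynomial count requires $p\ge n/3-O(\log n)$. There is also a sharp threshold for the step length,
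\[
R_*=\frac{2}{\sqrt3}\prod_{i=0}^{\infty}\bigl(1-2^{-2^i}\bigr)\approx 0.40436 .
\]
For $R>R_*$, an order proportional to $n$ and suitable parameters give a polynomial count. For $R<R_*$, exponentially many steps are needed by every method whose iterates stay in the initial sublevel set.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given $\gf:\R^n\to\R\cup\{+\infty\}$, an order $p>1$ and a parameter $\gamma>0$, the \emph{high-order proximal operator} (HOPE) is
\begin{equation}\label{eq:hope}
\prox{\gamma}{p}(x):=\operatorname*{argmin}_{y\in\R^n}\Bigl(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Bigr).
\end{equation}
Its iteration is the \emph{high-order proximal-point algorithm} (HiPPA). Kabgani and Ahookhosh \cite{KA} studied this operator and its envelope for nonconvex costs, and proved that cluster points of HiPPA are proximal fixed points. They tested the method on two Nesterov--Chebyshev--Rosenbrock functions in the plane. From these tests they conjectured that the geometry of a valley decides whether a large or a small order is preferable, and they proposed adaptive choices of $p$ and $\gamma$ as a topic for further work.

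Behind this conjecture lies a basic question: \emph{can the order achieve anything that the parameter $\gamma$ cannot?} For convex costs it cannot, since a step of order $p$ is a quadratic proximal step with an implicitly chosen parameter. This viewpoint is familiar from large-step and high-order proximal methods \cite{MS,Nes}. Beyond convexity, fast rates for $p>2$ are known for uniformly quasiconvex and strongly quasar-convex costs \cite{AIKL,quasar}, and experiments indicate that the preferred order depends on the problem \cite{deal}. To our knowledge, no earlier result separates two orders when $\gamma$ may be tuned at every iteration.

We prove such a separation on the second test function of \cite{KA}, taken in dimension $n\ge2$. With coordinates numbered from $0$, it reads
\begin{equation}\label{eq:ncr}
\gf(x)=\frac14|1-x_0|+\sum_{i=0}^{n-2}\bigl|x_{i+1}-2|x_i|+1\bigr| .
\end{equation}
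Its minimizer is $x^*=(1,\dots,1)$, and the customary starting point is $x^0=(-1,1,\dots,1)$. G\"urb\"uzbalaban and Overton \cite{GO} showed that $\gf$ has $2^{n-1}$ Clarke critical points, of which only $x^*$ is Mordukhovich critical. For the smooth variant with a large penalty weight, Jarre \cite{Jarre} proved that piecewise linear descent paths need exponentially many segments. Bounds on descent paths do not apply to HiPPA, because a proximal step can jump over a ridge.

Any comparison of orders needs a normalization. Indeed, for every $p$, a sufficiently large $\gamma$ makes \eqref{eq:hope} return $x^*$ at once, by a step of length $\|x^0-x^*\|=2$. We therefore bound the length of the steps and leave everything else free.

\begin{definition}[Local runs]
A \emph{run of order $p$} is a sequence that starts at $x^0$ and satisfies $x^{l+1}\in\prox{\gamma_l}{p}(x^l)$, with arbitrary $\gamma_l>0$ and arbitrary selections. It is \emph{$R$-local} if $\|x^{l+1}-x^l\|\le R$ for all $l$. We write $N_n(p,R)$ for the least $N$ such that some $R$-local run of order $p$ has $x^N=x^*$.
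\end{definition}

\subsection{Contribution}
For the function \eqref{eq:ncr} and a fixed $R\in(0,3/2]$, we establish the following.
\begin{description}
\item[(i) The exact growth rate for each order.]
For fixed $p>1$ we have $N_n(p,R)=\Theta(2^{np/(p-1)})$, and a constant $\gamma$ attains this rate (Theorem~\ref{th:fixed}). Any two orders are thus exponentially separated. In particular, every $R$-local run of the classical proximal-point method needs $\Omega(4^n)$ iterations.

\item[(ii) The order needed for a polynomial count.]
For all $p>1$ we have $N_n(p,R)\ge c\,2^{(n-3p)/2}$ with an absolute constant $c>0$ (Theorem~\ref{th:order}). Conversely, for $R=3/2$, the order $p=3n+3$ with a constant $\gamma$ needs $O(n^2)$ iterations (Theorem~\ref{th:const}).

\item[(iii) The exact threshold for the step length.]
Let $R_*=\frac2{\sqrt3}\prod_{i\ge0}(1-2^{-2^i})$. If $R<R_*$, every sequence from $x^0$ to $x^*$ in $\{\gf\le\gf(x^0)\}$ with steps of length at most $R$ is exponentially long (Theorem~\ref{th:below}). If $R>R_*$, then $N_n(p,R)$ is polynomially bounded for $p\ge\kappa n$, where $\kappa$ depends only on $R$ (Theorem~\ref{th:above}). So for $R\neq R_*$, tuned HiPPA is polynomial whenever any descent method with the same step bound is.
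\end{description}
The product in $R_*$ equals $2-4\vartheta$, where $\vartheta\approx0.41245$ is the Thue--Morse constant. The role of this constant in period doubling and in interval maps with a hole is classical \cite{AC,GS}. Lemma~\ref{lem:cascade} is a version of those facts, proved here for completeness.

\subsection{Organization}
Section~\ref{sec:prelim} describes the valley of \eqref{eq:ncr}. Section~\ref{sec:hope} compares orders and analyzes a single proximal step. The lower bounds are proved in Section~\ref{sec:lower} and the polynomial upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:disc} returns to the conjecture of \cite{KA}.

\section{Preliminaries and notations}\label{sec:prelim}

Norms are Euclidean, and $Q:=[-1,1]^n$. Except in Proposition~\ref{prop:orders}, $\gf$ denotes \eqref{eq:ncr}. We set
\[
\tau(t):=2|t|-1,\qquad e_i(x):=x_{i+1}-\tau(x_i),\qquad E(x):=\sum_{i=0}^{n-2}|e_i(x)|.
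\]
For $t\in[-1,1]$ and $j\ge0$ we write $t_j:=\tau^j(t)$, and call $|t_j|$ the \emph{depth} of $t$ at \emph{level} $j$. The \emph{valley} is the curve
\[
\Gamma(t):=(t_0,\dots,t_{n-1}),\qquad t\in[-1,1].
\]
It equals $Q\cap\{E=0\}$, it joins $x^0=\Gamma(-1)$ to $x^*=\Gamma(1)$, and $\gf(\Gamma(t))=(1-t)/4$. Let
\[
\Lambda_j:=\Bigl(\sum_{i=0}^j4^i\Bigr)^{1/2}=\frac{2^{j+1}}{\sqrt3}\sqrt{1-4^{-j-1}}\ \ge 2^j .
\]
As $\tau$ is $2$-Lipschitz, for all $s,t\in[-1,1]$ and $j\le n-1$ we have
\begin{equation}\label{eq:lip}
2^{-j}\Lambda_j|s_j-t_j|\le\|\Gamma(s)-\Gamma(t)\|\le \frac{2^n}{\sqrt3}|s-t| .
\end{equation}

For signs $\sigma_0,\dots,\sigma_{j-1}\in\{\pm1\}$, the set $\{t:\sigma_it_i\ge0\text{ for }i<j\}$ is a \emph{cell of level $j$}. These cells are the $2^j$ closed intervals of length $2^{1-j}$ that tile $[-1,1]$. On such a cell, $t_i$ is affine with slope $\pm2^i$ for $i\le j$, and $t_j$ vanishes at the midpoint.

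The \emph{reflection of $t$ at level $j$} is its mirror image $s$ in that midpoint. It satisfies $s_j=-t_j$ and $s_i=t_i$ for $i>j$. Hence, for $j\le n-1$,
\begin{equation}\label{eq:refl}
|s-t|=2^{1-j}|t_j|,\qquad \|\Gamma(s)-\Gamma(t)\|=\Lambda_j|s-t|\le\frac4{\sqrt3}|t_j| .
\end{equation}
Reflections are the shortcuts of the valley. The next lemma shows that a short step cannot bypass a point whose depths are all large.

\begin{lemma}[Passing a point]\label{lem:pass}
Let $m$ lie between $t$ and $s$, and let $|s_j-t_j|<2|m_j|$ for all $j\le n-2$. Then $m_j$ lies between $t_j$ and $s_j$ for all $j\le n-1$.
\end{lemma}
\begin{proof}
Suppose that $m_j$ lies between $t_j$ and $s_j$, where $j\le n-2$. Then $|m_j|\le\max\{|t_j|,|s_j|\}$. If $|m_j|<\min\{|t_j|,|s_j|\}$, then $t_j$ and $s_j$ have opposite signs and $|s_j-t_j|>2|m_j|$, which is excluded. So $|m_j|$ lies between $|t_j|$ and $|s_j|$, and the assertion passes to $j+1$.
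\end{proof}

To count such points, we put $\lambda_k:=2^{2^k}$, $b_{-1}:=1$, and
\[
c_k:=\frac12\prod_{i<k}\Bigl(1-\frac1{\lambda_i}\Bigr),\qquad
b_k:=\frac{\lambda_k}{\lambda_k+1}\,c_k,\qquad
a_k:=\frac{\lambda_k-2}{\lambda_k-1}\,c_k\qquad(k\ge0).
\]
Using $\lambda_{k+1}=\lambda_k^2$, one checks that
\[
b_{k-1}=\frac{\lambda_k}{\lambda_k-1}\,c_k,\qquad a_k<a_{k+1}<b_k<c_k<b_{k-1}.
\]
All three sequences converge to $\frac{\sqrt3}4R_*$. We will use the values $a_1=\frac16$ and $b_2=\frac3{17}$.

\begin{lemma}[Period doubling; cf.\ \cite{AC,GS}]\label{lem:cascade}
Let $k\ge1$.
\begin{enumerate}
\item For every integer $r\ge0$, there are $2^r$ points $u\in[0,1]$ whose depths are all at least $a_k$ and whose sign patterns at the levels $1,\dots,r2^k$ are distinct.
\item The set $K_k:=\{u\in[0,1]:|u_i|\ge b_k\text{ for all }i\ge0\}$ contains $b_k$ and does not meet $(b_k,c_k]$. Its points have at most $(2j+2)^{k+1}$ sign patterns at the levels $1,\dots,j$.
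\end{enumerate}
\end{lemma}
\begin{proof}
For $l\ge0$ let $A_l:=[a_l,b_{l-1}]$ and $F_l(u):=\lambda_l|u-c_l|$. The midpoint of $A_l$ is $c_l$. The map $F_l$ sends each half of $A_l$ onto $[0,b_{l-1}]$ and fixes $b_l$. We claim that, for $u\in A_l$,
\begin{equation}\label{eq:renorm}
|u_{2^l}|=F_l(u),\qquad |u_i|\ge b_{l-1}\quad(0<i<2^l).
\end{equation}
This is clear for $l=0$. If $u\in A_{l+1}\subset[a_l,b_l]$, then $F_l(u)\in[b_l,b_{l-1}]\subset A_l$, and
\[
F_l(F_l(u))=\lambda_l\,|\lambda_l(c_l-u)-c_l|=F_{l+1}(u).
\]
So \eqref{eq:renorm} follows by induction. In particular, on $A_l$ the signs of $u_i$ are constant for $0<i<2^l$, while $u_{2^l}$ is affine and changes sign at $c_l$.

(a) Each half of $A_k$ is mapped onto a superset of $A_k$. By compactness, every infinite sequence of halves is followed by the $F_k$-orbit of some $u$. This orbit avoids $c_k$, since $F_k(c_k)=0\notin A_k$. By \eqref{eq:renorm}, all depths of $u$ are at least $a_k$, and the signs at the levels $2^k,2\cdot2^k,\dots,r2^k$ determine the first $r$ halves.

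(b) The first assertion follows from \eqref{eq:renorm}, since $F_k(b_k)=b_k$ and $F_k<b_k$ on $(b_k,c_k]$. For the second, we follow the depths of $u\in K_k$ in blocks. When the current depth lies in $(b_l,b_{l-1}]$ with $l\le k$, we advance by $2^l$ levels, that is, we apply $F_l$. The signs in this block are determined by $l$ and by the side of $c_l$ on which it starts. The new depth is at most $b_{l-1}$, and it is smaller than $b_l$ if the block starts on the left. Thus $l$ never decreases, and it increases after every left block. Once the depth $b_k$ is reached, the remaining signs are determined. The first $j$ signs are therefore determined by recording, for each $l\le k$, the number of right blocks (at most $j$) and whether a left block occurs.
\end{proof}

\section{HOPE on the Nesterov--Chebyshev--Rosenbrock function}\label{sec:hope}

\subsection{Comparison of orders}

\begin{proposition}[Higher orders reproduce lower ones]\label{prop:orders}
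Let $\gf$ be any proper function, let $y\in\prox{\gamma}{p}(x)$ with $d:=\|y-x\|>0$, and let $p'>1$ and $\gamma':=\gamma d^{p'-p}$. If $p'\ge p$, or if $\gf$ is convex, then $y\in\prox{\gamma'}{p'}(x)$.
\end{proposition}
\begin{proof}
For $p'\ge p$, the function $r\mapsto r^{p'}/(p'\gamma')-r^p/(p\gamma)$ is minimized on $[0,\infty)$ at $r=d$. Adding it to the objective in \eqref{eq:hope} preserves the minimality of $y$. For convex $\gf$, both subproblems are convex and have the same optimality condition at $y$.
\end{proof}

Consequently $N_n(p,R)$ is nonincreasing in $p$. Moreover, lower bounds on $N_n(p,R)$ also hold for $R$-local runs with varying orders $p_l\le p$.

\subsection{Fundamental properties of a step}

We first attach a valley point to every point of the cube.

\begin{lemma}[Shadows]\label{lem:shadow}
Let $z\in Q$, and choose signs with $\sigma_iz_i\ge0$ for $i\le n-2$. There is a valley point $\hat z$, called a \emph{shadow} of $z$, such that $\sigma_i\hat z_i\ge0$ for $i\le n-2$ and
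\[
\|\hat z-z\|\le \frac{E(z)}{\sqrt3},\qquad \gf(\hat z)\le\gf(z)-\frac78E(z).
\]
\end{lemma}
\begin{proof}
Set $\hat z_{n-1}:=z_{n-1}$ and $\hat z_i:=\sigma_i(1+\hat z_{i+1})/2$. Since $z_i=\sigma_i(1+z_{i+1}-e_i(z))/2$, we get $|\hat z_i-z_i|\le\sum_{l\ge i}2^{i-l-1}|e_l(z)|$. Minkowski's inequality gives the first bound. The estimate $|\hat z_0-z_0|\le E(z)/2$ gives the second.
\end{proof}

The projection $P$ onto $Q$ acts coordinatewise and commutes with $\tau$. Therefore
\begin{equation}\label{eq:clip}
\gf(Pz)\le\gf(z)\qquad\text{for all }z\in\R^n .
\end{equation}

\begin{lemma}[Proximal steps]\label{lem:step}
Let $x\in Q$, $y\in\prox{\gamma}{p}(x)$, $d:=\|y-x\|$ and $\mu:=d^{p-1}/\gamma$. Then:
\begin{enumerate}
\item $y\in Q$ and $\gf(x)-\gf(y)\ge d^p/(p\gamma)=\mu d/p$;
\item if $y$ is not in the valley, then $\mu\ge3/2$;
\item if $y\ne x^*$, then $\mu\ge2^{-n-2}$.
\end{enumerate}
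\end{lemma}
\begin{proof}
Assertion (a) follows by comparing $y$ with $Py$ and with $x$. The gradient of the regularizer at $y$ has norm $\mu$, so $\gf$ cannot decrease from $y$ at a rate exceeding $\mu$ per unit length. The function $\gf$ is convex on $\{z:\sigma_iz_i\ge0\text{ for }i\le n-2\}$. If $E(y)>0$, it therefore decreases towards a shadow of $y$ at a rate of at least $7\sqrt3/8>3/2$. If $y=\Gamma(s)$ with $s<1$, it decreases along the valley at a rate of at least $2^{-n-2}$, by \eqref{eq:lip}.
\end{proof}

We say that a move from $\Gamma(t)$ to $z$ \emph{changes sign at level $i$} if $t_iz_i<0$.

\begin{lemma}[Descending moves from the valley]\label{lem:move}
Let $x=\Gamma(t)$ and $z\in\R^n$ satisfy $G:=\gf(x)-\gf(z)\ge0$, and let $d:=\|z-x\|$.
\begin{enumerate}
\item If $j\le n-1$ and no sign changes at a level below $j$, then $4G+\frac72E(z)\le d/\Lambda_j$.
\item If the sign changes at a level $i\le n-2$, then $|t_i|\le\frac58d$.
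\item If $d\le0.41$, then the sign changes at no more than one level $i\le n-3$ with $|t_i|\ge0.166$.
\item Let $d\le1$, let $q\ge1$ be an integer, and let $q\le i\le n-1-q$. If $i$ is the only level in $\{0,\dots,i+q\}$ at which the sign changes, then
\[
d\ge2^{-q}\Lambda_q\bigl(2|t_i|-2^{1-q}\bigr)-2^{-q}\sqrt{q+1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Delta_i:=|z_i-t_i|$, $e_i:=e_i(z)$ and $E:=E(z)$. Then $G+E\le\Delta_0/4$, and
\[
z_{i+1}-t_{i+1}=2(|z_i|-|t_i|)+e_i .
\]
This identity gives $\Delta_{i+1}\le2\Delta_i+|e_i|$ in all cases, as well as
\begin{align}
2\Delta_i&\le\Delta_{i+1}+|e_i| &&\text{if the sign does not change at level }i,\label{eq:same}\\
2|t_i|&\le\Delta_i+\tfrac12\Delta_{i+1}+\tfrac12|e_i| &&\text{if it does.}\label{eq:flip}
\end{align}
For \eqref{eq:flip} we used $\Delta_i=|t_i|+|z_i|$.

(a) By \eqref{eq:same}, $\Delta_i\ge2^i(\Delta_0-E/2)\ge2^i(4G+\frac72E)$ for all $i\le j$.

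(b) Insert $|e_i|\le\Delta_0/4$ into \eqref{eq:flip}. The Cauchy--Schwarz inequality, whose worst case is $i=0$, gives $2|t_i|\le\frac{\sqrt{97}}8d\le\frac54d$.

(c) Suppose that $i<j$ are two such levels. By (b), their depths are below $0.26$. Hence $|t_{i+1}|$ and $|t_{j+1}|$ exceed $0.48>d$, and the sign does not change at $i+1$ or $j+1$. In particular $j\ge i+2$. We add \eqref{eq:flip} for $i$ and $j$, and apply \eqref{eq:same} at level $j+1$. This yields the contradiction
\[
0.664\le\Delta_i+\tfrac12\Delta_{i+1}+\Delta_j+\tfrac14\Delta_{j+2}+\tfrac18\Delta_0\le\tfrac{\sqrt{165}}8\,d<0.659 .
\]

(d) Let $\epsilon:=2^{-q}$. By (a), $E\le\epsilon$. By \eqref{eq:same}, $1\ge\Delta_{i+q}\ge2^{q-1}(\Delta_{i+1}-E/2)$, so $\Delta_{i+1}\le3\epsilon$. Now \eqref{eq:flip} gives $\Delta_i\ge2|t_i|-2\epsilon$. Finally, $\Delta_{i-l}+\epsilon\ge2^{-l}\Delta_i$ for $0\le l\le q$. Taking the Euclidean norm over $l$ proves the claim.
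\end{proof}

\section{On exponential complexity of HiPPA}\label{sec:lower}

Our lower bounds for runs from $x^0$ come from the initial part of the valley. For $J\ge1$, let $I_J:=[-1,-1+2^{-J}]$. The map $t\mapsto t_J$ sends $I_J$ affinely onto $[0,1]$, and
\begin{equation}\label{eq:init}
|t_j|\ge1-2^{j-J}\qquad(t\in I_J,\ j\le J).
\end{equation}

\subsection{Short steps}

\begin{proposition}[Leaving the initial interval]\label{prop:short}
Let $k\ge1$ and $0<\rho<\frac4{\sqrt3}a_k$. There is $J_0=J_0(k,\rho)$ with the following property for all $J\ge J_0$ and all $n$. Let $x^0,\dots,x^N=x^*$ lie in $Q\cap\{\gf\le\frac12\}$, with shadows $\Gamma(t^l)$, and let $N'$ be the first index with $t^{N'}\notin I_J$. If $\|x^{l+1}-x^l\|\le\rho$ for all $l<N'$, then
\[
N'\ge\tfrac12\,2^{(n-J)/2^k}.
\]
\end{proposition}
\begin{proof}
We may assume $2\le J<n$. Lemma~\ref{lem:shadow} and $\gf(x^l)\le\frac12$ give $\frac78E(x^l)\le(1+t^l)/4$. Hence
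\[
\|x^l-\Gamma(t^l)\|\le(1+t^l)/6 .
\]
Fix $l<N'$ and write $t:=t^l$, $s:=t^{l+1}$. Since $\rho<0.41$, the point $x^{l+1}$ is at distance less than $\frac34$ from $\Gamma(t)$. By \eqref{eq:init}, it has the signs of $x^0$ at all levels up to $J-2$. Thus $s\le-1+2^{2-J}$, and
\[
\|\Gamma(s)-\Gamma(t)\|\le\rho+2^{1-J}.
\]
Suppose that $|s_j-t_j|\ge2a_k$ for some $j\le n-1$. As $2a_k\ge\frac13$ and $|s-t|\le2^{2-J}$, we have $j\ge J-3$. Then \eqref{eq:lip} gives $\|\Gamma(s)-\Gamma(t)\|\ge\frac4{\sqrt3}a_k\sqrt{1-4^{2-J}}$, which is impossible if $J_0$ is large. Therefore
\begin{equation}\label{eq:small}
|s_j-t_j|<2a_k\qquad(j\le n-1).
\end{equation}

Apply Lemma~\ref{lem:cascade}(a) with $r=\lfloor(n-1-J)/2^k\rfloor$. For each resulting $u$, mark the point $m\in I_J$ with $m_J=u$. Every marked point has all depths at least $a_k$. Any two marked points have opposite signs, and so differ by at least $2a_k$, at some level $j\le n-1$. By Lemma~\ref{lem:pass} and \eqref{eq:small}, at most one of them lies between $t$ and $s$. The $N'$ intervals with endpoints $t^l$ and $t^{l+1}$ cover $I_J$, so $N'\ge2^r\ge\frac12\,2^{(n-J)/2^k}$.
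\end{proof}

\begin{theorem}[Lower bound for all methods when $R<R_*$]\label{th:below}
For each $R\in(0,R_*)$ there is $c>0$ such that, in every dimension $n$, any sequence $x^0,\dots,x^N=x^*$ with $\gf(x^l)\le\gf(x^0)$ and $\|x^{l+1}-x^l\|\le R$ satisfies $N\ge c\,2^{cn}$. In particular, $N_n(p,R)\ge c\,2^{cn}$ for all $p>1$.
\end{theorem}
\begin{proof}
By \eqref{eq:clip}, we may project the sequence onto $Q$. Choose $k$ with $R<\frac4{\sqrt3}a_k$, and apply Proposition~\ref{prop:short} with $\rho=R$ and $J=J_0$.
\end{proof}

\subsection{Bounded orders}

Near $x^0$, a large $\gamma$ would produce a long step towards the far end of the valley. Locality thus bounds $\gamma$, and the order then decides how long the steps can be.

\begin{lemma}[Local steps near $x^0$]\label{lem:init}
Let $6\le J\le n$ and $2^J\ge4p$. Let $t\in I_J$, $\gamma>0$ and $y\in\prox{\gamma}{p}(\Gamma(t))$, and suppose that $d:=\|y-\Gamma(t)\|\le3/2$. Then $y$ lies in the valley, and no sign changes at a level below $J-4$. If $j\le n-1$ and no sign changes at a level below $j$, then
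\[
d\le d_j:=2^{(p-j)/(p-1)}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(c), $d>0$. Let $G:=\gf(\Gamma(t))-\gf(y)$. For $i\le J-5$ we have $|t_i|\ge\frac{31}{32}>\frac58d$, so Lemma~\ref{lem:move}(b) excludes a sign change there. Lemma~\ref{lem:move}(a) gives $G\le2^{2-J}d<\frac18$. Hence $d^{p-1}/\gamma\le pG/d\le1$, and $y$ lies in the valley by Lemma~\ref{lem:step}(b).

The point $\Gamma(-t)$ is at distance at most $2$ from $\Gamma(t)$, and its value is smaller by $|t|/2\ge\frac38$. Comparing it with $y$, we obtain $2^p/(p\gamma)\ge\frac38-G\ge\frac14$. Lemma~\ref{lem:move}(a) now yields $d^p\le p\gamma G\le2^{p+2}\,2^{-j-2}d$.
\end{proof}

\begin{theorem}[A polynomial count needs an order linear in $n$]\label{th:order}
There is an absolute constant $c>0$ such that $N_n(p,R)\ge c\,2^{(n-3p)/2}$ for all $n\ge2$, $p>1$ and $R\in(0,3/2]$.
\end{theorem}
\begin{proof}
Take $J_0$ from Proposition~\ref{prop:short} for $k=1$ and $\rho=\frac14$, and set $J:=\max\{J_0,6,\lceil3p\rceil+2\}$. Suppose that $J\le n$. By Lemma~\ref{lem:init}, up to and including the step that leaves $\Gamma(I_J)$, an $R$-local run stays in the valley and has steps of length at most $d_{J-4}\le\frac14$. Hence $N_n(p,R)\ge\frac12\,2^{(n-J)/2}$. This bound is trivial for $J>n$, and $J-3p$ is bounded above by an absolute constant.
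\end{proof}

\begin{theorem}[Exact growth rate for a fixed order]\label{th:fixed}
Fix $p>1$ and let $n\to\infty$.
\begin{enumerate}
\item For each fixed $R\in(0,3/2]$, we have $N_n(p,R)=\Theta(2^{np/(p-1)})$. Every run with the constant parameter $\gamma=2R^p/p$ is $R$-local and attains this rate.
\item For each fixed $\gamma>0$, there is $t\in[-1,1]$, independent of $n$, such that HiPPA with constant parameter $\gamma$ and any selections takes $\Theta(2^{np/(p-1)})$ iterations from $\Gamma(t)$ to $x^*$. No bound on the steps is assumed here.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds we use the descent argument of \cite[Section~5]{KA}. By Lemma~\ref{lem:step}(a) and (c), each step that does not end at $x^*$ lowers $\gf$ by at least
\[
p^{-1}\gamma^{1/(p-1)}\,2^{-(n+2)p/(p-1)},
\]
and the initial value is at most $\frac12$. Every step also satisfies $d^p\le p\gamma/2$, which gives $R$-locality in (a).

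For the lower bound in (a), fix $J\ge6$, depending only on $p$, with $2^J\ge4p$ and $\sum_{j\ge J-4}d_j\le\frac14$. Let $n>J$. By Lemma~\ref{lem:init}, the run begins with steps $\Gamma(t)\to\Gamma(s)$, where $t\in I_J$ and $s\ge t$, whose intervals $[t,s]$ cover $I_J$.

Consider such a step with a sign change at some level up to $n-2$, and let $j\ge J-4$ be the lowest one. Then $t$ and $s$ lie in opposite halves of one cell of level $j$. Hence $|m_j|\le d_j$ for all $m\in[t,s]$. By \eqref{eq:init}, this forces $j\ge J$. For $j\ge J$, the map $m\mapsto|m_j|$ carries the uniform distribution on $I_J$ to that on $[0,1]$. All these steps together therefore cover at most a fraction $\sum_{j\ge J}d_j\le\frac14$ of $I_J$.

Each of the other steps satisfies $s-t\le2^{1-n}d_{n-1}=2^{-(n-2)p/(p-1)}$, by Lemma~\ref{lem:move}(a). So their number is at least
\[
\tfrac34\,2^{-J}\,2^{(n-2)p/(p-1)}.
\]

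For the lower bound in (b), set $d_j':=(p\gamma2^{-j})^{1/(p-1)}$. Choose $J\ge1$ with $2^{-J}<\gamma^{1/(p-1)}/p$ and $\sum_{j\ge J}d'_j\le\frac14$, and start at $t=1-2^{-J}$. By Lemma~\ref{lem:step}(a) and (b), a step that leaves the valley would lower $\gf$ by at least $\gamma^{1/(p-1)}/p$, which exceeds the initial value. So all iterates lie in $\Gamma([1-2^{-J},1])$, and no sign changes at a level below $J$. A step without a sign change below level $j$ has length at most $d_j'$, by Lemma~\ref{lem:move}(a). The preceding count applies with $[1-2^{-J},1]$ and $d'_j$ in place of $I_J$ and $d_j$.
\end{proof}

\section{On polynomial complexity of HiPPA}\label{sec:upper}

\subsection{A constant parameter}

For $R=3/2$, a high order removes the exponential behavior without any adaptation of $\gamma$.

\begin{theorem}[Quadratic count]\label{th:const}
Let $R=3/2$, $p=3n+3$ and $\gamma=2R^p/p$. Every run of order $p$ with this constant parameter is $R$-local and reaches $x^*$ within $(n+2)(n+5)/2$ iterations.
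\end{theorem}
\begin{proof}
Locality follows from Lemma~\ref{lem:step}(a). Let $\theta:=2/(\sqrt3R)$. Since $\theta^3<\frac12$, we have $\theta^p\le2^{-n-1}$. The quantity $u(x):=1-4\gf(x)$ is nondecreasing along the run, and $u(\Gamma(t))=t$. If $y$ is the successor of $\Gamma(t)$, then comparison with $\Gamma(s)$ gives
\begin{equation}\label{eq:comp}
u(y)\ge s-2\bigl(\|\Gamma(s)-\Gamma(t)\|/R\bigr)^p\qquad(s\in[-1,1]).
\end{equation}
Put $\ell_a:=1-2^{1-a}$. We call the numbers $\ell_a+2^{-j}$, with integers $0\le a\le n$ and $a\le j\le n+1$, \emph{milestones}. There are fewer than $(n+2)(n+3)/2$ of them.

We claim that $(t,u(y)]$ contains a milestone if $t<1-2^{-n}$. Write $t=\ell_a+h$ with $0\le a\le n$ and $0\le h<2^{-a}$.

If $h<2^{-n}$, take $s=t+2^{-n}$. By \eqref{eq:lip} and \eqref{eq:comp}, $u(y)\ge s-2(\theta/2)^p\ge t+2^{-n-1}$. So $(t,u(y)]$ contains $\ell_a+2^{-n-1}$ or $\ell_a+2^{-n}$.

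Otherwise, $2^{-j-1}\le h<2^{-j}$ for some $j$ with $a\le j\le n-1$. Then $t$ lies in the left half of the cell of level $j$ with midpoint $\ell_a+2^{-j}$, and $|t_j|\le\frac12$. Its reflection $s$ exceeds that midpoint by $2^{-j}|t_j|$. By \eqref{eq:refl}, the loss in \eqref{eq:comp} is at most $2(2\theta|t_j|)^p\le4\theta^p|t_j|\le2^{-j}|t_j|$. This proves the claim.

If $t\ge1-2^{-n}$, comparison with $x^*$ shows that the next step has length $d\le1/\sqrt3$. Then $d^{p-1}/\gamma\le\frac p3\,2^{1-p}<2^{-n-2}$, and $y=x^*$ by Lemma~\ref{lem:step}(c).

It remains to count iterates outside the valley. Since $\gamma\ge1$, Lemma~\ref{lem:step} shows that each of them is reached by a step of length at least $1$ that lowers $\gf$ by at least $3/(2p)$. Hence there are at most $p/3=n+1$ of them. Adding the three counts completes the proof.
\end{proof}

\subsection{Step lengths down to the threshold}

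We now show that Theorem~\ref{th:below} is sharp. The run will follow a sparse subset of the valley and cross its gaps by reflections.

\begin{theorem}[Polynomial count when $R>R_*$]\label{th:above}
Let $R>R_*$, and choose $k\ge2$ with $\frac4{\sqrt3}b_k<R$. There are constants $\kappa$ and $C$, depending only on $R$ and $k$, such that
\[
N_n(p,R)\le Cn^{k+1}\qquad\text{for all }n\ge2\text{ and }p\ge\kappa n .
\]
In particular, $R\ge0.41$ allows a count of $O(n^3)$.
\end{theorem}
\begin{proof}
\textbf{Step 1: constants.}
Let $\rho_0:=\frac4{\sqrt3}b_k$, so that $\rho_0\le\frac4{\sqrt3}\cdot\frac3{17}<0.41$. Choose $\rho$ and $\kappa\ge2$ with
\[
2^{1/\kappa}\rho_0<\rho<\min\Bigl\{R,\ 0.41,\ \frac4{\sqrt3}c_k\Bigr\}.
\]
Since $2^{-q}\Lambda_q\to2/\sqrt3$, there is an integer $q\ge1$ with
\begin{equation}\label{eq:q}
2^{-q}\Lambda_q\bigl(2c_k-2^{2-q}\bigr)-2^{-q}\sqrt{q+1}>\rho .
\end{equation}
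By Proposition~\ref{prop:orders}, it suffices to treat $p=\kappa n$. The descent argument in Theorem~\ref{th:fixed} shows that $N_n(p,R)$ is always finite, so we may also assume that $n$ is large.

\medskip\noindent\textbf{Step 2: the guiding set.}
Put $\beta_j:=\frac16$ for $j<q$ and $\beta_j:=b_k$ for $j\ge q$, and define
\[
\Mk:=\{m\in[-1,1]:|m_j|\ge\beta_j\text{ for all }j\ge0\}.
\]
This set contains $\pm1$. By Lemma~\ref{lem:cascade}(b), it meets $O(n^{k+1})$ cells of level $n$. As $\frac16-2^{-11}>0.166$, we have the following property:
\begin{equation}\label{eq:near}
\begin{gathered}
\text{if $m\in\Mk$ and $|t-m|\le2^{-L-11}$, then at every level up to $L$}\\
\text{the point $t$ has the sign of $m$ and depth at least $0.166$.}
\end{gathered}
\end{equation}

A \emph{hole of level $j$} is a component of $\{t:|t_j|<\beta_j\}$. At levels above $j$, its endpoints have depth at least $\frac13$ if $j<q$, and at least $b_k$ if $j\ge q$. They therefore lie in no hole of higher level, so any two holes are nested or disjoint. It follows that the components of $[-1,1]\setminus\Mk$, which we call \emph{gaps}, are the maximal holes.

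Let $(m,m')$ be a gap of level $j$. Then $m'$ is the reflection of $m$ at level $j$. Moreover,
\begin{equation}\label{eq:margin}
\text{if $q\le i<j$ and $m$ lies in the left half of its cell of level $i$, then $|m_i|>c_k$.}
\end{equation}
Indeed, $|m_i|\in K_k$. The equality $|m_i|=b_k$ would make $m$ the left endpoint of a hole of level $i$, contrary to the maximality of the gap. So \eqref{eq:margin} follows from Lemma~\ref{lem:cascade}(b).

The construction maintains an integer $M$, initially $n-11$. We will see that $M$ never falls below $n-11-22\cdot2^q$. Put $\eta:=2^{-M-11}\ge2^{-n}$. A gap is \emph{long} if its level is at most $M-q$. A parameter $t$ is \emph{admissible} if $t\notin(m+\eta,m'-\eta)$ for every long gap $(m,m')$. Every admissible $t$ lies within $2^{q-M}=O(2^{-n})$ of $\Mk$, and $t=-1$ is admissible.

From a valley point with admissible parameter $t<1$, we make a \emph{jump} if $t\in[m,m+\eta]$ for some long gap $(m,m')$. Otherwise we make a \emph{short step}.

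\medskip\noindent\textbf{Step 3: short steps.}
A short step uses $\gamma=0.07^{p-1}$ and any proximal point. Its length $d$ is at most $(p\gamma/2)^{1/p}\le0.08$.

We first record where it lands. Suppose that it starts at a point $z$ with a shadow $\hat z$ such that $\|\hat z-z\|\le0.06$ and $|\hat z_i|\ge0.166$ for $i\le L$, where $n/2\le L\le n-2$. We claim that its endpoint $z'$ lies in the valley and has the signs of $\hat z$ up to level $L$. The statement on signs holds because $\|z'-\hat z\|\le0.14$. By Lemma~\ref{lem:shadow}, it implies $\gf(z')\ge\gf(\hat z)-2^{-n/2}$. Comparing $z'$ with $\hat z$ then gives
\[
\frac{\mu d}p\le2^{-n/2}+\frac{0.06}p,\qquad\text{where }\mu=(d/0.07)^{p-1}.
\]
If $z'$ were outside the valley, Lemma~\ref{lem:step}(b) would give $\mu\ge\frac32$, hence $\mu d\ge0.105$. This is impossible for large $n$, and the claim follows.

By \eqref{eq:near} with $L=M-q-11$, the claim applies to $z=\Gamma(t)$ for every admissible $t$. So a short step from there ends at some $\Gamma(s)$ with $s\ge t$. If $s<1$, Lemma~\ref{lem:step}(c) gives $d\ge0.07\cdot2^{-(n+2)/(p-1)}\ge0.03$. Hence $s-t\ge0.03\cdot2^{-n}$.

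The parameter $s$ is admissible. To see this, let $(m,m')$ be a long gap. Since no jump was made, either $t\ge m'-\eta$ or $t<m$. Only the case $t<m<s$ needs attention. There Lemma~\ref{lem:pass} gives $|s_i-m_i|\le0.08<|m_i|$ for all $i\le n-1$. So $s$ and $m$ share a cell of level $n-1$, and $s-m\le0.08\cdot2^{1-n}\le\eta$.

\medskip\noindent\textbf{Step 4: jumps.}
Let $x=\Gamma(t)$ with $t\in[m,m+\eta]$, where $(m,m')$ is a gap of level $j\le M-q$. The reflection $s$ of $t$ at level $j$ lies in $[m'-\eta,m']$, so it is admissible. By \eqref{eq:refl} and \eqref{eq:near},
\[
d:=\|\Gamma(s)-x\|\le\rho_0,\qquad G:=\gf(x)-\gf(\Gamma(s))=\frac d{4\Lambda_j}\ge2^{-n}.
\]
We use $\gamma:=d^p/G$. Let $z\in\prox{\gamma}{p}(x)$. By Lemma~\ref{lem:step}(a) and the choice of $\kappa$,
\[
\|z-x\|\le\rho_0\,(p2^n)^{1/p}\le\rho .
\]

\emph{Regular case: the move to $z$ changes no sign below level $j$.} Put $\xi:=\|z-x\|/d$. Lemma~\ref{lem:move}(a) gives
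\[
\gf(z)+\frac{\|z-x\|^p}{p\gamma}\ \ge\ \gf(x)-G\xi+\frac{G\xi^p}p\ \ge\ \gf(x)-G+\frac Gp\ =\ \gf(\Gamma(s))+\frac{d^p}{p\gamma}.
\]
Thus $\Gamma(s)$ is a proximal point as well, and we select it.

\emph{Exceptional case: the sign changes at some level $i<j$.} By \eqref{eq:near} and Lemma~\ref{lem:move}(c), this is the only sign change up to level $M$. Choose a shadow $\hat z=\Gamma(\hat t)$ using the signs of $t$ at all other levels up to $M$. Then $t$ and $\hat t$ lie in opposite halves of a cell of level $i$. Also $\hat t\ge t$, because $\gf(\hat z)\le\gf(x)$. So $t$ lies in the left half, and by \eqref{eq:near} so does $m$.

If $i\ge q$, then \eqref{eq:margin} gives $|t_i|\ge c_k-2^i\eta\ge c_k-2^{-q}$. Since $i+q\le M$, Lemma~\ref{lem:move}(d) and \eqref{eq:q} yield $\|z-x\|>\rho$, a contradiction. Hence $i<q$.

Let $\tilde m$ be the reflection of $m$ at level $i$. By Lemma~\ref{lem:move}(b), $|m_i|\le\frac58\cdot0.41+2^{-11}<\frac13$. Thus $[m,\tilde m]$ contains no endpoint of a hole of level below $i$. As $m$ lies in no such hole, neither does $\tilde m$. From level $i$ on, $\tilde m$ has the depths of $m$. Therefore $\tilde m\in\Mk$.

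The points $\hat t$ and $\tilde m$ share a cell of level $M+1$, so $|\hat t-\tilde m|\le2^{-M}$. Furthermore, $E(z)\le\|z-x\|/4$ gives $\|\hat z-z\|\le0.06$. We select $z$ and follow it by one short step. By \eqref{eq:near} and the claim in Step~3 with $L=M-11$, that step ends at a valley point $\Gamma(s')$ with the signs of $\tilde m$ up to level $M-11$. Hence $|s'-\tilde m|\le2^{11-M}$. We now replace $M$ by $M-22$, which makes $s'$ admissible.

\medskip\noindent\textbf{Step 5: the count.}
The parameters of the valley iterates never decrease. Each exceptional case carries the parameter past the midpoint of a cell of level below $q$. It therefore occurs fewer than $2^q$ times, which justifies the lower bound on $M$ announced in Step~2.

Every other move either ends at $x^*$ or increases the parameter by at least $0.03\cdot2^{-n}$. It starts within $O(2^{-n})$ of $\Mk$, that is, in a fixed union of $O(n^{k+1})$ intervals of length $O(2^{-n})$. Hence there are $O(n^{k+1})$ such moves. All steps have length at most $\rho<R$, and the proof is complete.
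\end{proof}

\section{Discussion}\label{sec:disc}

The conjecture in \cite{KA} is informal, and our results answer one precise version of it. Suppose that proximal steps are exact, that $\gamma$ may be tuned, and that orders are compared by iteration counts under a common step bound. Then a smaller order is never better, for any cost (Proposition~\ref{prop:orders}). For convex costs all orders are equivalent. For the function \eqref{eq:ncr} with $R\le3/2$, every increase of a fixed order gives an exponential gain in the dimension (Theorem~\ref{th:fixed}), although small orders performed well on this function in the planar tests of \cite{KA}.

The proofs identify the geometric feature that favors high orders. The valley has shortcuts of similar lengths whose gains range from a constant down to $2^{-n}$. To use all of them while rejecting a step a few times longer, the regularizer must grow by a factor exponential in $n$ when the length is multiplied by a constant. The order controls this ratio, whereas $\gamma$ has no effect on it.

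These results have a limited scope. We count exact evaluations of HOPE, and we make no claim about the cost of one evaluation or about inexact inner solvers. The parameters in Theorem~\ref{th:above} are chosen with knowledge of the function, while those in Theorem~\ref{th:const} are constant. We do not treat the boundary case $R=R_*$ or the first test function of \cite{KA}. The smallest order that permits a polynomial count is determined only up to a constant factor: for $R=3/2$, it lies between $n/3-O(\log n)$ and $3n+3$.

\end{document}
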